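# Multiscale Nudging without Confinement: Evaporation along the Beurling LASSO Path on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale Nudging corrects a particle forecast with the Wasserstein gradient of a smoothed density misfit. The method is posed in the whole space, while its long-time error bound is proved on the torus. We ask how long the feedback can hold a forecast that the model does not confine, and what the forecast looks like while it is being lost. We assume Gaussian smoothing $K_h$, unit diffusivity, a gradient model with bounded potentials and decaying interaction, and exact observations of a reference law that settles to a limit $\mu$. On the line we find the exact answer. As the gain $\lambda$ and the number of particles tend to infinity, at unrelated rates, the forecast at time $e^{2\lambda\sigma}$ converges vaguely to the minimizer of $\frac12\|K_h*(\rho-\mu)\|_{L^2}^2+\sigma\rho(\mathbb R)$ over nonnegative measures. The forecast therefore collapses onto finitely many atoms, traces the regularization path of the Beurling LASSO, and disappears at an explicit exponential time scale. In every dimension, a forecast sampled from a stationary reference density stays accurate at the observation scale up to time $T$ if and only if $\log(1+T)=o(\lambda)$.

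## 1 Introduction

Nudging keeps an imperfect simulation close to a physical system by feeding the observed discrepancy back into the equations [2]. For mean-field particle systems, the observation is often a blurred density with no particle labels. Lyu, Yu and Schaeffer [1] introduced Multiscale Nudging for this situation, and it was later extended to hydrodynamic moments [3]. Each forecast particle is attracted by the observed density and repelled by the other forecast particles, with a common gain $\lambda$. On the torus, under density bounds and an observability condition, the squared error decays to a floor of order $1/\lambda$ and stays there [1, Theorem 3.5].

The method itself and its first three benchmarks are posed on $\mathbb R^d$, where a new difficulty appears. Attraction and repulsion cancel when the forecast is correct, so an accurate forecast feels no restoring force. If the model omits the mechanism that holds the true system together, particles diffuse away. Their departure leaves a deficit, the deficit creates a potential well, and the well slows further loss. We study the outcome of this competition.

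The feedback is the gradient flow of a maximum mean discrepancy [4]. Convergence theorems for such flows cover uniform logarithmic Sobolev inequalities [5], the torus [6, 7], and kernels that grow at infinity [8]. None of these settings describes evaporation. For aggregation–diffusion equations with a bounded, decaying interaction of fixed strength, solutions eventually approach the heat kernel [9]. Eventual loss of the forecast is therefore to be expected, but this does not identify the states it passes through. For a single particle in a fixed potential that is flat at infinity, the relevant intermediate state is a Boltzmann factor multiplied by $t^{-1/2}$ [10]. That picture guides our analysis.

Exponentially long time scales are classical for a fixed potential [11]. They have also been analyzed for quasilinear equations [12] and for a Fokker–Planck equation with one moment constraint [13]. For attractive particles, recent work treats mass exchange between spikes [14], metastable droplets [15], and coarsening [16]. In our problem the wells are created by the lost mass. Their number, positions and depths are unknown, and they change with the time scale.

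In this paper we identify the limit on the line, for Gaussian smoothing, bounded gradient models, and a reference law that settles to a limit (Assumption 1). It is the solution of the nonnegative Beurling LASSO, the standard convex program for sparse deconvolution [17, 18], with penalty $(\log t)/(2\lambda)$ at unit diffusivity. The limit does not depend on the model potentials or the initial density, and the number $N$ of particles may diverge arbitrarily slowly. By comparison, the Gronwall estimate behind [1, Proposition 3.3] would require $N$ to be doubly exponential in $\lambda$ at these times. In higher dimensions we determine the time scale of the loss, but not the limit. A related phenomenon was found by Berthier [19]: under a monotonicity assumption, time averages of diagonal linear networks follow a finite-dimensional lasso path. There the penalty decreases with time. Here it increases, and it comes from the entropy of the escaped particles.

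The proof has two main parts. The first is a domination principle showing that a locally stable forecast creates no barrier above the level at infinity. It uses Chebyshev systems, as in the super-resolution literature [20, 21], and de Bruijn's Pfaffian identity [22]. The same Gaussian Pfaffian occurs for the real Ginibre ensemble [23]. The second part shows that a well that is too deep recaptures the escaped particles. It borrows conditioning on all particles but one from [24], time-averaged comparison of energy and length from [25], and the trajectorial view of entropy from [26].

## 2 Method

Fix a bandwidth $h>0$ and set
$$
K_h(x)=(\pi h^2)^{-d/2}e^{-|x|^2/h^2},\qquad k=K_h*K_h .
$$
Let $\mu_t$ be the reference law on $\mathbb R^d$ and $\mu_t^{\rm obs}=K_h*\mu_t$ the observation. The continuous-time particle scheme of [1] is
$$
dZ^i_t=b_{\rm model}(Z_t^i,\nu^N_t)\,dt-\lambda\nabla\big(k*\nu_t^N-K_h*\mu_t^{\rm obs}\big)(Z_t^i)\,dt+\sqrt2\,dB_t^i,
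\qquad \nu^N_t=\frac1N\sum_{i=1}^N\delta_{Z^i_t},
\tag{1}
$$
with independent Brownian motions $B^i$. The feedback potential is $\lambda\phi$, where $\phi=k*(\nu_t^N-\mu_t)$. We define the error and the logarithmic time by
$$
\mathrm{Err}_t=\|K_h*(\nu_t^N-\mu_t)\|_{L^2},\qquad s=s(t)=\frac{\log t}{2\lambda}.
$$
Noise of amplitude $\sqrt{2\kappa}$ reduces to (1) after replacing $(t,\lambda,b_{\rm model})$ by $(\kappa t,\lambda/\kappa,b_{\rm model}/\kappa)$.

Write $|\rho|$ for the mass of a nonnegative measure. Vague convergence means convergence against continuous functions that vanish at infinity. The measures of mass at most one form a vaguely compact set. For a probability measure $\mu$ and $\sigma>0$, the nonnegative Beurling LASSO is
$$
\rho_\sigma=\operatorname*{argmin}_{\rho\ge0}E_\sigma(\rho),\qquad
E_\sigma(\rho)=J(\rho)+\sigma|\rho|,\qquad
J(\rho)=\tfrac12\|K_h*(\rho-\mu)\|_{L^2}^2 .
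\tag{2}
$$
Since $E_\sigma(\mu)=\sigma$, only measures with $|\rho|\le1$ compete. On this set, vague convergence implies weak $L^2$ convergence of $K_h*\rho$. Both terms of $E_\sigma$ are thus lower semicontinuous, and a minimizer exists. It is unique because Gaussian convolution is injective. By convexity it is characterized by
$$
k*(\rho_\sigma-\mu)\ge-\sigma\ \text{ on }\mathbb R^d,\qquad\text{with equality on }\operatorname{supp}\rho_\sigma .
\tag{3}
$$
The function in (3) is analytic and vanishes at infinity, so $\rho_\sigma$ has finite support when $d=1$. Moreover, $\rho_\sigma=0$ exactly when $\sigma\ge\sigma_*:=\max k*\mu$. We will also use the $1$-Lipschitz function
$$
m(\sigma)=\min E_\sigma-\sigma=\min_{|\rho|\le1}\big\{J(\rho)-\sigma(1-|\rho|)\big\}.
$$

**Remark 2.1.** The following heuristic explains the link between (1) and (2). On the line, the escaped particles have density about $t^{-1/2}=e^{-\lambda s}$. If the remaining particles are in equilibrium with them, the local density is about $e^{-\lambda(s+\phi)}$. Finite mass then forces $\phi\ge-s$, with equality wherever mass remains. This is (3). The difficulty is to prove that equilibrium is reached, since the forecast might be caught behind barriers of its own making.

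## 3 Theoretical Analysis

Lemma 3.1 is the property of the Gaussian kernel that excludes such barriers. Lemma 3.2 shows that the entropy dissipation is very small at most times. Propositions 3.3 and 3.4 describe the particles and their free energy at those times. Theorem 3.5, the main result, identifies the limit on the line at all exponential times. Theorem 3.7 contains the conclusions that hold in every dimension.

**Lemma 3.1 (Gaussian domination principle).** *Let $\mu$ be a probability measure on $\mathbb R$, let $\rho\ge0$ have finite support, and put $\phi=k*(\rho-\mu)$. If $\phi'=0$ and $\phi''\ge0$ on $\operatorname{supp}\rho$, then $\phi\le0$ on $\mathbb R$.*

The proof is in Appendix A. The following hypotheses are in force for the rest of the paper.

**Assumption 1.** The data below do not depend on $\lambda$ or $N$.

**(A1)** $b_{\rm model}(x,\nu)=-\nabla(V+W*\nu)(x)$. The potentials $V$ and $W$ are smooth and bounded, together with all their derivatives. The potential $W$ is even and vanishes at infinity.

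**(A2)** $\sup_t\int|x|^2d\mu_t<\infty$. The curve $t\mapsto\mu_t^{\rm obs}$ is $C^1$ in $L^2$, and $\int_0^\infty\|\partial_t\mu_t^{\rm obs}\|_{L^2}\,dt<\infty$.

**(A3)** The $Z_0^i$ are independent, with a common density $\nu_0$ of finite entropy and finite second moment.

No particular equation is assumed for $\mu_t$, and any stationary law with finite second moment satisfies (A2). By (A2), $\mu_t$ converges weakly to a probability measure $\mu$, which we use in (2). Chebyshev's inequality gives
$$
k*\mu_t(x)\le C|x|^{-2}.
\tag{4}
$$

Let $J_t$ be the misfit with $\mu_t$ in place of $\mu$, and put $\ell(t)=\sqrt{2k(0)}\int_t^\infty\|\partial_r\mu_r^{\rm obs}\|_{L^2}\,dr$. For $|\rho|\le1$ we have $\|K_h*(\rho-\mu_t)\|^2_{L^2}\le2k(0)$, and hence $|\partial_tJ_t(\rho)|\le-\ell'(t)$. For $z\in(\mathbb R^d)^N$ with empirical measure $\nu^z$, define
$$
H_t(z)=\lambda N\big(J_t(\nu^z)+\ell(t)\big)+\sum_iV(z_i)+\frac1{2N}\sum_{i,j}W(z_i-z_j).
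$$
Then $\partial_tH_t\le0$, and (1) reads $dZ_t=-\nabla H_t(Z_t)\,dt+\sqrt2\,dB_t$.

We use the following standard facts about diffusions with bounded smooth drift [27, 28]. For $t>0$, the law of $Z_t$ has a positive density $f_t$, symmetric in the particles, that solves $\partial_tf=\nabla\cdot(\nabla f+f\nabla H)$ classically. It vanishes at spatial infinity, locally uniformly in $t>0$. The entropy identity and $\partial_tH\le0$ give
$$
\mathcal F(t)+\int_0^tD(r)\,dr\le\mathcal F(0),
\tag{5}
$$
where
$$
\mathcal F(t)=\frac1N\int f_t(\log f_t+H_t),\qquad D(t)=\int|\nabla_{z_1}(\log f_t+H_t)|^2f_t .
$$

All limits are taken as $\lambda\to\infty$ with $N=N_\lambda\to\infty$. A *window* is a time interval on which $\alpha\le s(t)\le\beta$, for fixed $0<\alpha<\beta$. Positive constants $c,C$ may depend on the data and the window, but not on $\lambda$, $N$ or $t$. The symbol $o(1)$ is deterministic, and $o_{\mathbb P}(1)$ tends to zero in probability. Both are uniform over the times under consideration.

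**Lemma 3.2 (Dissipation and entropy).** *For $t$ in a window and $1\le R\le\lambda$,*
$$
\int_0^tD\le C\lambda,\qquad \mathbb E|Z_t^1|\le C\sqrt{\lambda t},
\tag{6}
$$
$$
\mathbb E\Big(\frac{\log f_t(Z_t)}{\lambda N}+d\,s\,\nu_t^N(|x|>R)\Big)_-\le C\,\frac{\log\lambda}{\lambda}.
\tag{7}
$$

The proof is in Appendix B. Call a time $t$ *quiet* if $D(t)\le\lambda^3/t$. By (6), within any window,
$$
\int_{\{t\text{ not quiet}\}}\frac{dt}t\le C\lambda^{-2}.
\tag{8}
$$

To use this smallness, fix $t$ and condition on $\omega=(Z_t^2,\dots,Z_t^N)$. Let $p$ be the conditional density of $Z_t^1$, and set
$$
\check\nu=\frac1N\sum_{j\ge2}\delta_{Z^j_t},\qquad
\check\phi=k*(\check\nu-\mu_t),\qquad
\Phi=\lambda\check\phi+V+W*\check\nu,
$$
$$
g=pe^{\Phi},\qquad \check D=\int|\nabla\log g|^2p\,dx .
$$
The difference $H_t(x,\omega)-\Phi(x)$ does not depend on $x$, so $\mathbb E\check D=D(t)$. The function $\check\phi$ has uniformly bounded derivatives, and it differs from $k*(\nu_t^N-\mu_t)$ by $O(1/N)$ in $C^2$.

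We measure the barrier to escape along coordinate rays by
$$
\Gamma_e\phi(x)=\sup_{r\ge0}\phi(x+re)-\phi(x),\qquad
\Gamma\phi=\min_{e\in\{\pm e_1,\dots,\pm e_d\}}\Gamma_e\phi .
$$
For a probability measure $\nu$ with $\phi=k*(\nu-\mu_t)$, define the defect
$$
\mathcal R_t(\nu)=\int\Big(|\nabla\phi|+(\Delta\phi)_-+\mathbf 1_{\{|x|\le\lambda\}}(s-\Gamma\phi)_+\Big)d\nu .
$$

**Proposition 3.3 (Trapping at quiet times).**

1. *Uniformly over the quiet times of a window, $\mathbb E\,\mathcal R_t(\nu_t^N)\to0$.*
2. *Let $\lambda_n\to\infty$ and $s(t_n)\to s\in(0,\infty)$. Let $\nu_n$ be probability measures such that $\mathcal R_{t_n}(\nu_n)\to0$ and $\nu_n\to\rho$ vaguely. Put $\phi=k*(\rho-\mu)$. Then $k*(\nu_n-\mu_{t_n})\to\phi$ uniformly, $K_h*\nu_n\to K_h*\rho$ in $L^2$, and $\nu_n(|x|\le\lambda_n)\to|\rho|$. Moreover,*
$$
\nabla\phi=0,\qquad\Delta\phi\ge0,\qquad\Gamma\phi\ge s\qquad\text{on }\operatorname{supp}\rho .
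\tag{9}
$$
*The support of $\rho$ is compact and Lebesgue-null, and it is finite if $d=1$.*

The proof is in Appendix C. Many measures satisfy (9), because a well may be deeper than necessary. To select among them, we introduce the escaped fraction $v_t=\nu_t^N(|x|>\lambda)$ and the random free energy
$$
Y_t=\frac{(\log f_t+H_t)(Z_t)}{\lambda N}.
$$
In a window it satisfies
$$
Y_t=J(\nu_t^N)+\frac{\log f_t(Z_t)}{\lambda N}+o(1).
\tag{10}
$$

**Proposition 3.4 (Excess free energy requires a deep well).** *Let $d=1$. Uniformly over the quiet times of a window,*
$$
v_t\ge c-o_{\mathbb P}(1),\qquad
Y_t\le m(s)+(-\inf\check\phi-s)_++o_{\mathbb P}(1).
\tag{11}
$$
*There are also events $G_t$, determined by $\omega$ and with $\mathbb P(G_t)\to1$, on which*
$$
\sup\Phi\le o(\lambda),\qquad
\check D\le\frac{\lambda^4}t,\qquad
\int_{|x|\ge\lambda}|e^\Phi-e^V|^2p\le o(1),\qquad
\sup_{|x|\ge\lambda}p\le C\sqrt{\check D}.
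\tag{12}
$$

The proof is in Appendix D.

**Theorem 3.5 (Evaporation along the Beurling LASSO path).** *Let $d=1$ and let Assumption 1 hold. Suppose that $\lambda\to\infty$, that $N\to\infty$ at any rate, and that*
$$
\frac{\log t_\lambda}{2\lambda}\to\sigma\in(0,\infty).
$$
*Then, in probability,*
$$
\nu^N_{t_\lambda}\to\rho_\sigma\ \text{vaguely},\qquad
\|K_h*(\nu^N_{t_\lambda}-\rho_\sigma)\|_{L^2}\to0,\qquad
\nu^N_{t_\lambda}([-\lambda,\lambda])\to|\rho_\sigma| .
$$
*The limit is a nonzero finite sum of atoms if $\sigma<\max k*\mu$, and it is zero otherwise.*

*Proof.* The main task is to show that
$$
Y_{t_\lambda}\le m(\sigma)+o_{\mathbb P}(1).
\tag{13}
$$
Fix $\gamma\in(0,\sigma)$ and $\sigma-\gamma<\alpha<\beta<\sigma$. We work in the window $[T_0,T_1]=[e^{2\lambda\alpha},e^{2\lambda\beta}]$, on which $m(s)\le m(\sigma)+\gamma$.

*Step 1: isolating the excess free energy.* Define
$$
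\Pi_t=\exp\big(\lambda N(m(\sigma)+3\gamma)-H_t\big),\qquad u_t=(f_t-\Pi_t)_+,
$$
and let $A_t=\{f_t(Z_t)>\Pi_t(Z_t)\}=\{Y_t>m(\sigma)+3\gamma\}$. We have $\nabla\Pi+\Pi\nabla H=0$ and $\partial_t\Pi\ge0$. Kato's inequality therefore gives, in distributions,
$$
\partial_tu\le\nabla\cdot\big(\mathbf 1_{\{f>\Pi\}}(\nabla f+f\nabla H)\big).
$$
Since $H$ is bounded, $u_t$ has compact support, locally uniformly in $t>0$. Hence, for every Lipschitz function $\zeta\ge0$ on $\mathbb R$, the following holds in integrated form:
$$
\frac d{dt}\int\zeta(z_1)u_t(z)\,dz\le I(t):=-\mathbb E\big[\mathbf 1_{A_t}\,\zeta'(Z_t^1)\,(\log g)'(Z_t^1)\big].
\tag{14}
$$
In particular, $\int u_t$ is nonincreasing. Also $f\le2u$ on $\{f>2\Pi\}$, so for large $\lambda$,
$$
\mathbb P\Big(Y_{t_\lambda}>m(\sigma)+3\gamma+\frac{\log2}{\lambda N}\Big)\le2\int u_{T_1}.
$$
As $\gamma$ is arbitrary, (13) follows once we show that $\int u_{T_1}\to0$.

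Suppose instead that $\int u_{T_1}\ge c_1>0$ along a subsequence. Then $\int u_t\ge c_1$ throughout the window. Take $\zeta=0$ on $[-\lambda,\lambda]$ and $\zeta'(x)=\operatorname{sgn}(x)e^{V(x)}$ outside this interval. Then $\zeta$ is comparable to $(|x|-\lambda)_+$. We derive incompatible bounds on
$$
M(t)=\int\zeta(z_1)u_t(z)\,dz .
$$

*Step 2: a deep well acts as an absorbing boundary.* We claim that at quiet times
$$
I(t)\le o(1)\big(\sqrt{D(t)}+t^{-1/2}\big).
\tag{15}
$$
Let $G'_t=G_t\cap\{\inf\check\phi<-s-\gamma\}$, an event determined by $\omega$. By (11), $\mathbb P(A_t\setminus G'_t)\to0$. By Cauchy–Schwarz, the complement of $G_t'$ contributes at most $o(1)\sqrt D$ to $I$.

Now fix $\omega\in G'_t$. The event $A_t$ takes the form $\{g(Z_t^1)>\theta\}$ for some $\theta=\theta(\omega)>0$. Put $\tilde g=(g-\theta)_+$. It vanishes at infinity because $g\in W^{1,1}(\mathbb R)$. The conditional contribution to $I$ is
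$$
\begin{aligned}
-\int_{|x|\ge\lambda}\operatorname{sgn}(x)\,e^{V-\Phi}\tilde g'
&\le\tilde g(\lambda)+\tilde g(-\lambda)+\int_{|x|\ge\lambda}|e^\Phi-e^V|\,|(\log g)'|\,p\\
&\le g(\lambda)+g(-\lambda)+o(1)\sqrt{\check D},
\end{aligned}
$$
where the last step uses (12).

To bound the boundary values, choose $x_*$ with $\check\phi(x_*)<-s-\gamma$. By (4), $|x_*|<\lambda-1$. Since $p$ has mass one, there is a point $y$ with $|y-x_*|\le1/\lambda$ and $p(y)\le\lambda$. At this point, $g(y)\le C\lambda e^{-\lambda(s+\gamma)}$. Next, (12) gives
$$
\int|(\sqrt g)'|^2=\frac14\int e^\Phi|(\log g)'|^2p\le e^{-\lambda(2s-o(1))}.
$$
Since $t^{-1/2}=e^{-\lambda s}$ and $s\ge\alpha$, it follows that
$$
g(\pm\lambda)\le2g(y)+4\lambda\int|(\sqrt g)'|^2=o(1)\,t^{-1/2}.
$$
Averaging over $\omega$ proves (15).

*Step 3: the escaped particles are spread out.* Let $t$ be quiet. The function $u_t$ is symmetric, is bounded by $f_t$, and has mass at least $c_1$. The first bound in (11) thus gives, for large $\lambda$,
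$$
\int\mathbf 1_{\{|z_1|>\lambda\}}u_t=\int\nu^z(|x|>\lambda)\,u_t(z)\,dz\ge c_2>0 .
$$
By the last bound in (12), for every $r>0$,
$$
\int\mathbf 1_{\{\lambda<|z_1|\le\lambda+r\}}u_t\le\mathbb P(G_t^c)+Cr\sqrt{D(t)} .
$$
Here $D(t)>0$, since the positive integrable function $g$ cannot be constant. With $r=c_2/(2C\sqrt D)$, a mass of at least $c_2/4$ lies in $\{|z_1|>\lambda+r\}$. Therefore
$$
M(t)\sqrt{D(t)}\ge c\qquad\text{at quiet times.}
\tag{16}
$$

*Step 4: the contradiction.* At a time $r$ that is not quiet,
$$
I(r)\le C\sqrt{D(r)}\le C\lambda^{-3/2}\sqrt r\,D(r).
$$
By (6), such times contribute at most $C\sqrt{t/\lambda}$ to $\int_{T_0}^tI$. Also $M(T_0)\le C\sqrt{\lambda T_0}$, again by (6). Combining these bounds with (14) and (15), we obtain
$$
M(t)\le o(1)\Big(\sqrt t+\int_0^t\sqrt D\Big),\qquad \lambda^2T_0\le t\le T_1 .
$$
Hardy's inequality and (6) now yield
$$
\int_{\lambda^2T_0}^{T_1}\frac{M^2}{t^2}\,dt\le o(1)\Big(\log T_1+4\int_0^{T_1}D\Big)=o(\lambda).
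$$
By Cauchy–Schwarz and (6), $\int_{\lambda^2T_0}^{T_1}M\sqrt D\,dt/t=o(\lambda)$. By (8) and (16), the same integral is at least
$$
c\big(2\lambda(\beta-\alpha)-2\log\lambda-C\lambda^{-2}\big).
$$
This contradiction proves (13).

*Step 5: identifying the limit.* Estimate (7) holds whether or not $t_\lambda$ is quiet. Apply it with $R=\lambda$ in a window containing $t_\lambda$, and combine it with (10) and (13). This gives
$$
J(\nu^N_{t_\lambda})+\sigma\,\nu^N_{t_\lambda}([-\lambda,\lambda])\le\min E_\sigma+o_{\mathbb P}(1).
$$
Consider any deterministic sequence of probability measures that satisfies this inequality with error $o(1)$, and let $\rho$ be a vague limit point. Along the corresponding subsequence, the lower limits of the two terms on the left are at least $J(\rho)$ and $\sigma|\rho|$. Hence $\rho=\rho_\sigma$, and each term converges separately. Convergence of $J$ upgrades weak $L^2$ convergence of the smoothed measures to strong convergence. Since this holds for every such sequence, the three limits hold in probability. ∎

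**Corollary 3.6 (Mean-field dynamics).** *Let $d=1$ and let Assumption 1 hold. Let $\nu_t$ be the law of the assimilated McKean–Vlasov process associated with (1). Then the three limits of Theorem 3.5 hold with $\nu_{t_\lambda}$ in place of $\nu^N_{t_\lambda}$.*

*Proof.* For fixed $\lambda$, propagation of chaos [1, Proposition 3.3] gives $\nu^N_{t_\lambda}\to\nu_{t_\lambda}$ weakly in probability as $N\to\infty$. The smoothed measures then converge in $L^2$, and the masses of $[-\lambda,\lambda]$ converge because $\nu_{t_\lambda}$ has a density. Apply Theorem 3.5 with $N_\lambda$ growing fast enough. ∎

For example, take the true drift $-\tanh x$, its stationary density $\pi^{-1}\operatorname{sech}x$, and $b_{\rm model}=0$. Both drifts are bounded and Lipschitz, and the model error is bounded by one. By Corollary 3.6, no bound on the $L^2$ error can be uniform in time and tend to zero as $\lambda\to\infty$, even with exact initial data. Thus the conclusion of [1, Theorem 3.5] does not carry over to unconfined models on the line.

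**Theorem 3.7 (The assimilation horizon in every dimension).** *Let $d\ge1$, let Assumption 1 hold, and let $\lambda,N\to\infty$.*

1. *For $0<\alpha<\beta$, there are sets $S_\lambda\subset[\alpha,\beta]$ whose complements in $[\alpha,\beta]$ have measure $O(\lambda^{-3})$, with the following property. If $s(t_\lambda)\in S_\lambda$ and $s(t_\lambda)\to\sigma$, then*
$$
\mathrm{Err}_{t_\lambda}\ge\min\Big\{\frac\sigma{\sqrt{2k(0)}},\ \|K_h*\mu\|_{L^2}\Big\}-o_{\mathbb P}(1).
$$
*Every limit point in distribution of $\nu^N_{t_\lambda}$, for the vague topology, is almost surely supported on a compact Lebesgue-null set. It is zero if $\sigma>2k(0)$.*

2. *Suppose that $\mu_t\equiv\mu=\nu_0$. Then*
$$
\sup_{t\le T_\lambda}\mathbb E\,\mathrm{Err}_t^2\to0\quad\Longleftrightarrow\quad\log(1+T_\lambda)=o(\lambda).
$$
*If also $\int e^{c|x|^2}d\mu<\infty$ for some $c>0$, and $s(t_\lambda)\to\sigma\in(0,\frac12]$, then*
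$$
\limsup\mathbb E\,\mathrm{Err}^2_{t_\lambda}\le C\sigma^2\log^{d/2}(1/\sigma),
$$
*with $C$ independent of $\sigma$.*

The proof is in Appendix E. For an exactly initialized stationary reference with Gaussian tails, the two bounds match for small $\sigma$ up to a logarithm. In this regime the error grows essentially like $(\log t)/\lambda$.

## 4 An explicit example

The linear benchmark of [1, Section 4.1] has a Gaussian limiting law $\mu=\mathcal N(0,\tau^2)$. Here the last stage of the path can be computed exactly. We have $\sigma_*=(2\pi(h^2+\tau^2))^{-1/2}$, and we claim that
$$
\rho_\sigma=\frac{\sigma_*-\sigma}{k(0)}\,\delta_0
\qquad\text{for}\qquad
\frac{\tau^2}{h^2+\tau^2}\,\sigma_*\le\sigma\le\sigma_* .
$$
To check (3), put $y=e^{-x^2/(2(h^2+\tau^2))}\in(0,1]$ and $q=1+\tau^2/h^2$. For the proposed measure,
$$
k*(\mu-\rho_\sigma)=\sigma_*y-(\sigma_*-\sigma)y^q .
$$
This is concave in $y$ and equals $\sigma$ at $y=1$. Its maximum on $(0,1]$ is at $y=1$ exactly when $\sigma_*\ge q(\sigma_*-\sigma)$, which is the stated range.

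The benchmark has $\kappa=\tau^2=h=\frac12$. Suppose the forecast omits the interaction entirely, so that $b_{\rm model}=0$. Let $t=e^{r\lambda}$, which corresponds to $\sigma=r/4$. Theorem 3.5 gives three regimes, with thresholds $r_1=\frac83\sigma_*\approx1.23$ and $r_2=4\sigma_*\approx1.84$.

- For $0<r<r_1$, the limit is a finite sum of atoms, although the truth is Gaussian.
- For $r_1\le r<r_2$, a single atom remains at the origin. Its mass decreases linearly in $r$ from $1/(3\sqrt3)$ to zero.
- For $r\ge r_2$, the limit is zero.

The forecasts simulated in that benchmark keep a positive linear attraction. They do not satisfy (A1), and our results do not apply to them.

## 5 Conclusion

Without confinement, the gain in Multiscale Nudging controls the duration of the assimilation as well as its accuracy. Under Assumption 1, a forecast sampled from a stationary reference is accurate up to time $T$ exactly when $\lambda\gg\log(1+T)$. On the line, the later evolution is completely determined at leading order. The particles solve a sparse deconvolution problem whose penalty is proportional to the logarithm of the elapsed time.

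The results concern continuous time, exact observations and bounded gradient models, and they give no convergence rate in $\lambda$. We have not identified the limit for $d\ge2$, since both the domination principle and the recapture argument are one-dimensional.

## Appendix A. Proof of Lemma 3.1

Let $X$ be a finite multiset of reals, with multiplicities $n_x$ and size $|X|=\sum n_x$. Let $\mathcal D_X$ be the span of the distributions $\delta_x^{(j)}$, $0\le j<n_x$. A function *vanishes on $X$* if it has a zero of order at least $n_x$ at each $x$. We use two facts.

**(Z)** *If $0\ne T\in\mathcal D_X$, then $K_h*T$ and $k*T$ each have at most $|X|-1$ real zeros, counted with multiplicity.*

Each function is a Gaussian times a nonzero sum $\sum_xP_x(y)e^{cxy}$, with polynomials of degree $\deg P_x<n_x$. The bound is the classical consequence of Rolle's theorem for such sums.

**(P)** *If $|X|$ is even, $T\in\mathcal D_X$, and $(k*T)'$ vanishes on $X$, then $T=0$.*

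To prove this, consider the alternating form on $\mathcal D_X$ given by
$$
\Omega(S,T)=\langle S,(k*T)'\rangle=\int(K_h*S)(K_h*T)'\,dy .
$$
We must show that it is nondegenerate. Define the linear forms $\xi_y(T)=(K_h*T)(y)$ and $\eta_y(T)=(K_h*T)'(y)$. Then $\Omega=\frac12\int\xi_y\wedge\eta_y\,dy$. If $|X|=2n$, taking the $n$-th exterior power gives de Bruijn's identity
$$
\Omega^{\wedge n}=\frac{n!}{2^n}\int_{y_1<\dots<y_n}\xi_{y_1}\wedge\eta_{y_1}\wedge\dots\wedge\xi_{y_n}\wedge\eta_{y_n}\,dy .
$$
By (Z), no nonzero $K_h*T$ with $T\in\mathcal D_X$ has $n$ double zeros. The integrand is therefore a nonvanishing top-degree form. It has constant sign because the domain is connected. Thus $\Omega^{\wedge n}\neq0$, which proves (P).

The lemma is trivial for $\rho=0$. Otherwise let $x_1,\dots,x_n$ be the atoms of $\rho$, and let $X$ contain each of them twice. Put $\psi=-\phi=k*(\mu-\rho)$, so that $\psi'(x_i)=0$ and $\psi''(x_i)\le0$.

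*Step 1: $\psi$ lies above its Hermite interpolant.* By (Z), each smooth function $F$ has a unique interpolant $PF\in k*\mathcal D_X$ such that $F-PF$ vanishes on $X$. Let $k_y=k(\cdot-y)$ and $r_y=k_y-Pk_y$. If $y\in X$, then $r_y=0$.

If $y\notin X$, then $r_y=k*T$ with $T=\delta_y-T_0$ and $T_0\in\mathcal D_X$. By (Z), its only zeros are the $x_i$, each of order exactly two. So $r_y$ does not change sign. Since it vanishes on $X$,
$$
r_y(y)=\langle T,k*T\rangle=\|K_h*T\|_{L^2}^2>0 .
$$
Hence $r_y\ge0$ for every $y$.

Put $Q=P\psi$. Since $P$ fixes $k*\rho$, we have $\psi-Q=\int r_y\,d\mu(y)\ge0$. This difference vanishes at each $x_i$, so
$$
Q'(x_i)=0,\qquad Q''(x_i)\le\psi''(x_i)\le0 .
$$

*Step 2: positive cardinal functions.* Let $X_j$ be $X$ with one copy of $x_j$ removed. An alternating form on an odd-dimensional space has a nontrivial kernel. Hence there is a nonzero $F_j\in k*\mathcal D_{X_j}$ whose derivative vanishes on $X_j$.

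Apply (P) to $X_j$ with one arbitrary point added. It shows that $F_j'$ has no further zero, counting multiplicity. Thus $F_j'$ has a simple zero at $x_j$, double zeros at the other $x_i$, and no other zeros. We may normalize so that $F_j''(x_i)=-\delta_{ij}$. Then $F_j$ increases up to $x_j$, decreases afterwards, and vanishes at $\pm\infty$. Therefore $F_j>0$.

*Step 3: conclusion.* The function $Q+\sum_jQ''(x_j)F_j$ belongs to $k*\mathcal D_X$, and its derivative vanishes on $X$. By (P), it is zero. Consequently,
$$
\psi\ge Q=\sum_j\big(-Q''(x_j)\big)F_j\ge0 .\qquad∎
$$

## Appendix B. Proof of Lemma 3.2

Let $q_L$ be the probability density proportional to $e^{-|x|/L}$. The drift in (1) is bounded by $C\lambda$, so $\mathbb E|Z_t^1|\le C\lambda(1+t)$. The relative entropy of $f_t$ with respect to $q_L^{\otimes N}$ is nonnegative. With $L=\lambda(1+t)$, this gives
$$
\frac1N\int f_t\log f_t\ge-d\log\big(\lambda(1+t)\big)-C\qquad\text{for all }t\ge0 .
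\tag{17}
$$
Also $H_t/N\ge-C$ and $\mathcal F(0)\le C\lambda$. The first bound in (6) now follows from (5). Testing the Fokker–Planck equation with $|z_1|$ gives
$$
\mathbb E|Z_t^1|\le\mathbb E|Z_0^1|+\int_0^t\sqrt D\le C\sqrt{\lambda t}.
$$

For (7), take $L=\sqrt{\lambda t}$. Let $q$ be the average of $q_L$ and the uniform density on $\{|x|\le R\}$. Then
$$
\log q(x)\ge-d\lambda s\,\mathbf 1_{\{|x|>R\}}-|x|/L-C\log\lambda .
$$
Moreover,
$$
\mathbb E\Big(\log\frac{f_t}{q^{\otimes N}}(Z_t)\Big)_-\le\mathbb E\,\frac{q^{\otimes N}}{f_t}(Z_t)=1 .
$$
Sum the lower bound on $\log q$ over the particles, divide by $\lambda N$, and use $\mathbb E|Z_t^1|\le CL$. This proves (7). ∎

## Appendix C. Proof of Proposition 3.3

*Part 1.* By exchangeability, and up to an error $O(1/N)$, it suffices to estimate the three terms of the defect for $\check\phi$ at the point $Z_t^1$.

Let $\chi\ge0$ be a $C^1$ function and put $w=\chi(\Delta\check\phi)\nabla\check\phi$. Integration by parts and Cauchy–Schwarz give
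$$
\int(w\cdot\nabla\Phi-\nabla\cdot w)\,p=\int w\cdot\nabla\log g\;p\le C\sqrt{\check D}.
$$
Expanding the left side and averaging over $\omega$, we obtain
$$
\lambda\,\mathbb E\big[\chi(\Delta\check\phi)|\nabla\check\phi|^2\big]-\mathbb E\big[\chi(\Delta\check\phi)\Delta\check\phi\big]\le C\,\mathbb E|\nabla\check\phi|+C\sqrt D ,
$$
with all functions evaluated at $Z_t^1$. The choice $\chi=1$ gives $\mathbb E|\nabla\check\phi|^2\le C/\lambda$. The choice $\chi(r)=(r_-)^2$ then gives $\mathbb E(\Delta\check\phi)_-^3\to0$.

Fix a coordinate direction $e$. On almost every line parallel to $e$ the function $g$ is integrable, so $g(x)\le\int_0^\infty|\nabla g|(x+re)\,dr$. Since $|\nabla g|=e^\Phi p|\nabla\log g|$ and $V,W$ are bounded,
$$
p(x)\le Ce^{\lambda\Gamma_e\check\phi(x)}\int_{\mathbb R}\big(p|\nabla\log g|\big)(x+re)\,dr .
$$
For $\delta>0$, integrate over $\{|x|\le\lambda,\ \Gamma_e\check\phi(x)\le s-\delta\}$ and average over $\omega$. The probability that $Z_t^1$ lies in this set is at most
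$$
C\lambda e^{\lambda(s-\delta)}\sqrt{D(t)}\le C\lambda^{5/2}e^{-\lambda\delta}.
$$
Summing over $e$, we see that the last term of the defect has expectation at most $\delta+o(1)$. This proves Part 1.

*Part 2.* Put $\phi_n=k*(\nu_n-\mu_{t_n})$. Then $\phi_n\to\phi$ in $C^2_{\rm loc}$, which gives the first two conditions in (9). By tightness, $k*\mu_{t_n}\to k*\mu$ uniformly.

Suppose that $k*\nu_n$ does not converge uniformly to $k*\rho$. Along a subsequence there are points $|x_n|\to\infty$ with $k*\nu_n(x_n)\ge c$. After a further extraction, the translates of $\nu_n$ by $-x_n$ converge vaguely to some $\rho'\ne0$, and $\phi_n(x_n+\cdot)\to k*\rho'$ in $C^2_{\rm loc}$. The vanishing defect forces $\Delta k*\rho'\ge0$ on $\operatorname{supp}\rho'$. This contradicts
$$
\int\Delta k*\rho'\,d\rho'=-\|\nabla K_h*\rho'\|_{L^2}^2<0 .
$$
Hence the convergence is uniform. It follows that
$$
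\|K_h*(\nu_n-\rho)\|_{L^2}^2\le2\|k*(\nu_n-\rho)\|_\infty\to0 .
$$
It also follows that $\Gamma\phi_n$ converges uniformly to the continuous function $\Gamma\phi$, which gives the third condition in (9).

Choose $R$ such that $|\phi|\le s/4$ for $|x|\ge R$. From each such point some coordinate ray stays in $\{|x|\ge R\}$, so $\Gamma\phi\le s/2$ there. Thus $\rho$ has compact support, and the vanishing defect gives $\nu_n(R\le|x|\le\lambda_n)\to0$. Therefore $\nu_n(|x|\le\lambda_n)\to|\rho|$.

Finally, if $\rho\neq0$, then $\phi$ is a nonconstant analytic function by (9). Its critical set is Lebesgue-null, and it is discrete when $d=1$. ∎

**Passing to probability.** We will combine the two parts as follows. Suppose a quantity $Q_t(\nu)$ has nonpositive upper limit along every sequence as in Part 2. Then $Q_t(\nu_t^N)\le o_{\mathbb P}(1)$, uniformly over the quiet times of a window. Otherwise, $\mathbb P(Q_{t_n}(\nu^N_{t_n})>\delta)\ge\delta$ for some $\delta>0$ and some quiet times $t_n$. By Part 1 and Markov's inequality, we could choose realizations with $Q_{t_n}>\delta$ and vanishing defect. A vaguely convergent subsequence, along which $s(t_n)$ also converges, would give a contradiction.

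## Appendix D. Proof of Proposition 3.4

*Step 1: consequences of domination.* Let $\rho$ and $\phi$ be as in Proposition 3.3(2). Lemma 3.1 gives $\phi\le0$. Together with $\Gamma\phi\ge s$, this gives $\phi\le-s$ on $\operatorname{supp}\rho$.

The function $\phi$ has Lipschitz constant at most $\Lambda=2\|k'\|_\infty$. Hence either $\rho=0$, or
$$
1-|\rho|=\int(-\phi)\,dx\ge s^2/\Lambda .
$$
By convexity and $|\rho_s|\le1$,
$$
E_s(\rho_s)\ge E_s(\rho)+\int(\phi+s)\,d(\rho_s-\rho)\ge E_s(\rho)-(-\inf\phi-s)_+ .
$$
Passing to probability as in Appendix C, we obtain $\sup\check\phi\le o_{\mathbb P}(1)$, the first bound in (11), and
$$
J(\nu_t^N)-sv_t\le m(s)+(-\inf\check\phi-s)_++o_{\mathbb P}(1).
\tag{18}
$$

*Step 2: the far field.* Choose $\varepsilon_\lambda\to0$ slowly enough that
$$
G_t=\{\sup\check\phi\le\varepsilon_\lambda,\ \check D\le\lambda^4/t\}
$$
has probability tending to one. This is possible by Step 1 and Markov's inequality. The first two bounds in (12) then hold.

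On $G_t$,
$$
\|g\|_\infty\le\int|g'|\le e^{\sup\Phi}\sqrt{\check D}\le e^{-\lambda(s-o(1))}.
$$
By (4), $\Phi\ge-C$ on $\{|x|\ge\lambda\}$. Therefore, on $G_t$,
$$
p\le Cg\le e^{-\lambda(s-o(1))}\qquad\text{for }|x|\ge\lambda .
\tag{19}
$$

In this region $\Phi-V=\lambda k*\check\nu+W*\check\nu+O(1/\lambda)$. Fix $\delta\in(0,1)$. Since $(|W|-\delta/2)_+$ is integrable, Markov's inequality shows that the set $\{\lambda k*\check\nu+|W|*\check\nu>\delta\}$ has Lebesgue measure at most $C_\delta\lambda$. By (19) and $\sup\Phi\le o(\lambda)$, its contribution to $\int_{|x|\ge\lambda}|e^\Phi-e^V|^2p$ is exponentially small. The rest of the region contributes at most $C(\delta+1/\lambda)^2$. This proves the third bound in (12).

The fourth bound follows, because for $|x|\ge\lambda$,
$$
p(x)\le C\int_{|y|\ge\lambda}|g'|\le C\Big(\int_{|y|\ge\lambda}e^{2\Phi}p\Big)^{1/2}\sqrt{\check D}\le C\sqrt{\check D}.
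$$

*Step 3: the entropy.* Put
$$
\Xi_t=\frac{\log f_t(Z_t)}{\lambda N}+sv_t .
$$
By (7), $\mathbb E(\Xi_t)_-\to0$. Conditioning reduces differential entropy, so the chain rule and symmetry give
$$
\frac1N\,\mathbb E\log f_t(Z_t)\le\mathbb E\log p(Z_t^1).
$$
For almost every $\omega$ we have $\|p\|_\infty\le\int|p'|\le C\lambda+\sqrt{\check D}$. Together with (19), this yields
$$
\log p(Z_t^1)\le\log\big(C\lambda+\sqrt{\check D}\big)-\lambda(s-o(1))\,\mathbf 1_{G_t}\mathbf 1_{\{|Z_t^1|>\lambda\}} .
$$
Take expectations and use $\mathbb P(|Z_t^1|>\lambda)=\mathbb Ev_t$. We obtain $\mathbb E\,\Xi_t\le o(1)$, and hence $\mathbb E|\Xi_t|\to0$. The second bound in (11) now follows from (10) and (18). ∎

## Appendix E. Proof of Theorem 3.7

*Part 1.* Let $S_\lambda$ consist of the $s\in[\alpha,\beta]$ for which $e^{2\lambda s}$ is quiet. By (8), its complement has measure $O(\lambda^{-3})$.

Let $\rho$ be a limit as in Proposition 3.3(2), with $s=\sigma$. The error converges to $\|K_h*(\rho-\mu)\|_{L^2}$, which equals $\|K_h*\mu\|_{L^2}$ if $\rho=0$. If $\rho\ne0$, then (9) and Cauchy–Schwarz give
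$$
\sigma\le\sup\phi-\inf\phi\le\sqrt{2k(0)}\,\|K_h*(\rho-\mu)\|_{L^2}\le2k(0).
$$
Passing to probability as in Appendix C proves the error bound.

For a limit point in distribution, use the Skorokhod representation and extract a subsequence along which the defect vanishes almost surely. Proposition 3.3(2) and the last display then give the remaining assertions.

*Part 2.* Here $\ell=0$ and $\mathbb EJ(\nu_0^N)\le k(0)/(2N)$. By (5), for all $t\ge0$,
$$
\tfrac12\,\mathbb E\,\mathrm{Err}_t^2\le\frac{k(0)}{2N}+\frac C\lambda-\frac1{\lambda N}\int f_t\log f_t .
\tag{20}
$$
If $\log(1+T_\lambda)=o(\lambda)$, then (17) shows that the error tends to zero uniformly for $t\le T_\lambda$. Otherwise, $[0,T_\lambda]$ contains a fixed window along a subsequence, and Part 1 keeps the supremum of the error away from zero.

For the last assertion, fix $R\ge1$. A Gaussian centered outside the ball of radius $R$ has at least half of its mass outside that ball. Since $K_h*\nu_t^N$ and $K_h*\mu$ have equal mass,
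$$
\nu_t^N(|x|>R)\le2\int_{|x|>R}K_h*\nu_t^N\le2\int_{|x|>R}K_h*\mu+CR^{d/2}\,\mathrm{Err}_t .
$$
By the Gaussian tail assumption, we can choose $R=C\sqrt{\log(1/\sigma)}$ so that the last integral is at most $\sigma$. Let $X=\limsup\mathbb E\,\mathrm{Err}_{t_\lambda}^2$. Then (7) and (20) give
$$
X\le C\sigma^2+C\sigma R^{d/2}\sqrt X ,
$$
with $C$ independent of $\sigma$. Hence $X\le C\sigma^2R^d$, as claimed. ∎
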